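# A closed range theorem for Lagrange and Fenchel-Lagrange duality with faithfully convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feasible system of finitely many continuous faithfully convex inequalities and a bounded linear equation in a Banach space. Assume that the space is reflexive, or that the constraints have derivatives uniformly continuous on bounded sets, as polynomials do. We prove that the Lagrange and Fenchel-Lagrange duality gaps vanish for every continuous convex objective if and only if the distance to the affine hull of the feasible set is bounded by an affine function of the constraint violation. Otherwise the gap is infinite for a generic linear objective that is constant on the feasible set. The criterion holds for all faithfully convex systems exactly in reflexive spaces. It holds for all analytic systems whose constraint functions vanish on the feasible set exactly in spaces with no quotient isomorphic to $c_0$.

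**Keywords.** Lagrange dual, Fenchel-Lagrange dual, stable zero duality gap, faithfully convex functions, closed range theorem

## 1 Introduction

A central task of convex duality is to recognize from the data of a problem whether its dual has the same optimal value. Boţ, Grad and Wanka [6] derived strong Lagrange and Fenchel-Lagrange duality from two regularity conditions, $(CQD^L)$ and $(CQD^{FL})$. Apart from dual attainment, both ask for the weak* lower semicontinuity of a function $\eta$ that records the dual value under linear perturbations of the objective. This property is equivalent to the absence of a gap for all such perturbations. It has further characterizations through conjugates and $\varepsilon$-subdifferentials ([3], [14]), but these are hard to verify for given constraints.

In practice one uses Slater's condition, compactness conditions of Clark-Duffin type ([7], [8]) or, for a linear equation, the closedness of the range. More is known in finite dimensions. Ernst and Volle [9] describe the objectives and the feasible sets that exclude a gap, and Pataki [17] describes the semidefinite systems in two variables that admit one. The result closest to ours is Rockafellar's theorem [19]: a feasible program in $\mathbb R^n$ with faithfully convex data, for instance analytic convex data, never has a gap.

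That theorem fails in $\ell_2$, even for quadratic data. The problem
$$\inf\Big\{(1-x_1)^2:\ \sum_{j\ge1}2^{-j}(x_j-x_{j+1})^2\le0\Big\}$$
has value $1$, while the vectors $e_1+\dots+e_k$ show that its dual has value $0$.

We determine what replaces Rockafellar's theorem in a Banach space $X$. Consider finitely many continuous faithfully convex inequalities and a bounded linear equation. Let $S\ne\emptyset$ be the feasible set and $r(x)$ the constraint violation at $x$. Assume that $X$ is reflexive, or that $X$ is a Grothendieck space (such as $L^\infty$) and the constraints are Gâteaux differentiable, or that $X$ is arbitrary and the constraints have derivatives uniformly continuous on bounded sets. We prove that no continuous convex objective has a gap if and only if, for some $\kappa>0$,
$$\operatorname{dist}(x,\operatorname{aff}S)\le\kappa\,(1+r(x))\quad\forall x\in X.$$
For equations alone this is Banach's closed range theorem. In finite dimensions the inequality is automatic, which gives Rockafellar's theorem. For a fixed objective satisfying the same hypothesis as the constraints, $\eta$ is lower semicontinuous as soon as no perturbation has an *infinite* gap. Dual feasibility thus forces equality of the optimal values.

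The reduction to the affine hull of the feasible set is classical ([2], [5], [19], [20]). The main new step is that, for smooth data, the inequality above itself produces the weak compactness needed to close the gap, even when $X$ is not reflexive.

Section 2 fixes the notation and recalls the results we use. Section 3 contains the main theorems. Section 4 identifies the spaces in which the criterion is valid, Section 5 treats cone constraints, and Section 6 deals with the Fenchel-Lagrange dual. After the conclusions, an appendix gives a Fredholm form of the criterion in Hilbert spaces.

## 2 Preliminaries

Let $X$ and $Y$ be real Banach spaces. We write $B_E$ for the closed unit ball of a space $E$. Let $C\subseteq Y$ be a closed convex cone with dual cone $C^*$. Let $g:X\to Y$ be continuous and $C$-convex, with $S=g^{-1}(-C)\neq\emptyset$, and put $(\lambda g)(x)=\langle\lambda,g(x)\rangle$.

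**Definition 1.** A pair $(f,U)$ is *admissible* if $U\subseteq X$ is closed and convex, $f:X\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous, and $h=f+\delta_U$ is finite and continuous at some point of $S$. Here $\delta_U$ is the indicator function of $U$.

For such a pair and $p\in X^*$ consider the problems
$$(P_p)\quad\inf_{x\in S}[h(x)-\langle p,x\rangle],\qquad\qquad (D^L_p)\quad\sup_{\lambda\in C^*}\inf_{x\in X}[h(x)-\langle p,x\rangle+(\lambda g)(x)].$$
We denote optimal values by $v(\cdot)$ and omit the index when $p=0$. The function studied in [6] is
$$\eta(p)=\inf_{\lambda\in C^*}(f+(\lambda g)+\delta_U)^*(p)=-v(D^L_p).$$
There is a *gap* at $p$ if $v(D^L_p)<v(P_p)$. The gap is *infinite* if moreover $v(D_p^L)=-\infty$.

**Definition 2.** The system $g(x)\in-C$ is *gap-free* if $v(P)=v(D^L)$ for every admissible pair.

Let $M$ be the closed linear span of $S-S$ and $\pi:X\to X/M$ the quotient map. The space $N=M^\perp=(X/M)^*$ consists of the functionals that are constant on $S$. Put
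$$\rho(x)=\operatorname{dist}(x,\operatorname{aff}S),\qquad r(x)=\operatorname{dist}(g(x),-C)=\max_{\lambda\in C^*\cap B_{Y^*}}(\lambda g)(x).$$
Translations do not affect gaps, so in proofs we always place the origin at a point of $S$. Then
$$\rho(x)=\|\pi x\|=\max_{n\in B_N}\langle n,x\rangle,\qquad r(sx)\le s\,r(x)\quad\forall s\in[0,1].\tag{1}$$

We use Fenchel's and Slater's duality theorems, Ekeland's principle and the minimax theorem as given in [21]. The next lemma is known (cf. [14]).

**Lemma 1.** *One has $v(D_p^L)=\sup_{t\ge0}\inf_X(h-p+tr)$. The function $\eta$ is weak\* lower semicontinuous if and only if there is no gap at any $p\in X^*$.*

**Proof.** The formula follows from the minimax theorem on the weak* compact sets $C^*\cap tB_{Y^*}$. The function $\eta$ is convex, and it is proper because $(h+\delta_S)^*\le\eta\le h^*$. Its conjugate on $X$ is $\sup_{\lambda\in C^*}(h+(\lambda g))=h+\delta_S$. Hence $\eta^{**}(p)=-v(P_p)$, and the Fenchel-Moreau theorem applies. □

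A convex function is *faithfully convex* if it is affine on a whole line whenever it is affine on a nondegenerate segment of that line. Real analytic convex functions have this property. We call a map *uniformly smooth on bounded sets* if it has a Fréchet derivative that is uniformly continuous on bounded sets. Continuous polynomials are examples.

The space $X$ is a *Grothendieck space* if weak* convergent sequences in $X^*$ converge weakly. A *$\theta$-tree of height $k$* is a family $(p_s)$, indexed by the binary words of length at most $k$, with $p_s=(p_{s0}+p_{s1})/2$ and $\|p_{s0}-p_{s1}\|\ge\theta$. We need the following facts.

**(B1)** ([12], [13]) A bounded closed convex set that is not weakly compact contains, for some $\theta>0$, $\theta$-trees of every height. A space is superreflexive if and only if, for each $\theta>0$, the $\theta$-trees in its unit ball have bounded height. A space is superreflexive if and only if its dual is.

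**(B2)** ([1]) A bounded sequence with no weak cluster point has a basic subsequence. A weakly null sequence in $c_0$ with norms bounded away from zero has a subsequence that is equivalent to the unit vector basis and spans a complemented subspace.

**(B3)** ([10]) A separable Banach space carrying a $C^2$ function with bounded nonempty support is reflexive or contains an isomorphic copy of $c_0$.

## 3 Lagrange duality

Our regularity condition is the coarse error bound

$(EB)$ there is $\kappa>0$ such that $\rho\le\kappa(1+r)$ on $X$.

By (1), it means that the set $\{r\le1\}$ lies within bounded distance of $\operatorname{aff}S$. Its version for a given admissible pair and a given $p\in X^*$ is

$(EB_p)$ there are $\alpha>0$ and $t,\beta\ge0$ such that $h-p+tr\ge\alpha\rho-\beta$ on $X$.

For $h=0$ and $p=0$ the two conditions coincide.

**Lemma 2.** *If $v(D^L_{p+n})>-\infty$ for all $n\in N$, then $(EB_p)$ holds. If $v(D^L_{p+n})>-\infty$ for all $n$ in a nonmeager subset of $N$, then $(EB_{p+n_0})$ holds for some $n_0\in N$.*

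**Proof.** By Lemma 1, the set of those $n$ is the union of the increasing closed convex sets
$$N_j=\{n\in N:\ n\le h-p+jr+j\ \text{ on }X\}.$$
If the union is nonmeager, some $N_j$ contains a ball $n_0+\alpha B_N$, and (1) gives $(EB_{p+n_0})$. If the union is $N$, Baire's theorem applied to the symmetric convex sets $N_j\cap(-N_j)$ allows us to take $n_0=0$. □

The converse depends on two properties of the system. In both, $x_0$ is any point of $S$.

$(R)$ For each admissible pair with $v(P)$ finite there are $t\ge0$ and $n\in N$ such that $h(x)+tr(x)+\langle n,x-x_0\rangle\ge v(P)$ for all $x\in X$.

$(W)$ If $r(x_k)\to0$ and $\sup_k\rho(x_k)<\infty$, then $\langle n,x_k-x_0\rangle\to0$ for all $n\in N$.

**Proposition 1.**

*(i) If $(R)$, $(W)$ and $(EB_p)$ hold, then there is no gap at any point of $p+N$.*

*(ii) A gap-free system satisfies $(EB)$ and $(W)$. Under $(R)$ the converse is true.*

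**Proof.** (i) Replacing $f$ by $f-p$, assume $p=0$. The value $v=v(P)$ is finite by $(EB_0)$, and $v(P_n)=v$ for all $n\in N$. Suppose that $v(D_n^L)<\gamma<v$ for some $n\in N$. Lemma 1 gives points $x_k$ with
$$h(x_k)-\langle n,x_k\rangle+kr(x_k)<\gamma.\tag{2}$$
Let $n_1$ be the functional in $(R)$, and take $t$ large enough for both $(R)$ and $(EB_0)$. For $k>t$ we obtain
$$(k-t)r(x_k)+v-\gamma<\langle n+n_1,x_k\rangle\le\|n+n_1\|\rho(x_k).\tag{3}$$
Put $s_k=\max\{1,\rho(x_k)\}$ and $d_k=x_k/s_k$. Then $\rho(d_k)\le1$, and $r(d_k)\to0$ by (1) and (3). By $(W)$, $\pi d_k\to0$ weakly.

Since $s_k\langle n+n_1,d_k\rangle>v-\gamma$, we have $s_k\to\infty$. Thus $s_k=\rho(x_k)$ for large $k$, and $(EB_0)$ together with (2) yields
$$\alpha s_k-\beta<\gamma+s_k\langle n,d_k\rangle .$$
Dividing by $s_k$ and passing to the limit gives $\alpha\le0$, a contradiction.

(ii) Let the system be gap-free. Lemma 2 with $h=0$ gives $(EB)$. For $n\in N$ and $\varepsilon>0$, Lemma 1 applied to the objectives $\pm n$ gives $t$ with $|n|\le\varepsilon+tr$. This implies $(W)$.

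Conversely, assume $(R)$, $(EB)$ and $(W)$, and take an admissible pair. If $v(P)=-\infty$, there is no gap. Otherwise $(R)$ gives $h+tr\ge v(P)-\|n\|\rho$. With $\kappa'=\kappa(1+\|n\|)$ we get
$$h+(t+\kappa')r\ge\rho+v(P)-\kappa'.$$
So $(EB_0)$ holds, and (i) applies. □

In the rest of this section and in Section 4 the system is
$$g_i(x)\le0\quad(i=1,\dots,m),\qquad Ax=b.\tag{4}$$
The functions $g_i:X\to\mathbb R$ are continuous and convex, and $A$ is a bounded linear operator into a Banach space $Z$. Thus $C=\mathbb R^m_+\times\{0\}$, and with the sum norm on $Y=\mathbb R^m\times Z$ we have $r(x)=\sum_ig_i(x)^++\|Ax-b\|$.

Call $g_i$ *singular* if it vanishes on $S$, and let $I$ be the set of singular indices. All we need from faithful convexity is the property

$(AF)$ the set $L=\{x:\ g_i(x)\le0\ \forall i\in I,\ Ax=b\}$ is affine.

We also consider a compactness property, modelled on the tauberian operators of [15]:

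$(T)$ if $Ax_k\to b$ and $\sup_k\rho(x_k)<\infty$, then $(\pi x_k)$ has a weak cluster point in $X/M$.

**Lemma 3.** *If the singular constraints are faithfully convex, then $(AF)$ holds. Under $(AF)$ one has $L=\operatorname{aff}S$, the singular constraints are invariant under translations by $M$, $(R)$ holds, and $(T)$ implies $(W)$.*

**Proof.** Averaging feasible points gives $x_0\in S$ with $g_i(x_0)<0$ for all $i\notin I$. Given an admissible pair, we may also assume that $h$ is finite and continuous at $x_0$: it suffices to move slightly from a feasible continuity point towards $x_0$. Put $x_0=0$.

If $u\in L$, then $su\in S$ for small $s\geq0$. Hence $S\subseteq L\subseteq\operatorname{span}S$, and each singular $g_i$ vanishes on a segment of $\mathbb Ru$. If these functions are faithfully convex, they vanish on all of $\mathbb Ru$. The convex set $L$ is then a union of lines through $0$, hence a subspace.

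Now assume $(AF)$. Since $L$ is closed, $L=\operatorname{span}S=M$. For $i\in I$ and $u\in M$,
$$g_i(x+u)=\lim_{s\downarrow0}g_i\big((1-s)x+s(u/s)\big)\le g_i(x).\tag{5}$$
The same holds for $-u$, which proves the invariance.

If $v(P)$ is finite, Slater's theorem in the space $M$ gives $\mu_i\ge0$ with $h+\sum_{i\notin I}\mu_ig_i\ge v(P)$ on $M$. The left side is continuous at $0$. By Fenchel duality there is $n\in N$ such that $h+\sum_{i\notin I}\mu_ig_i+n\ge v(P)$ on $X$. This proves $(R)$.

Finally assume $(T)$, and let $(x_k)$ be as in $(W)$. Every subsequence of $(\pi x_k)$ has a weak cluster point $\pi x$. On $X/M$ the singular constraints induce continuous convex functions and $A$ induces a bounded operator. Therefore $g_i(x)\le0$ for $i\in I$ and $Ax=0$, so $\pi x=0$. It follows that $\pi x_k\to0$ weakly. □

It remains to derive $(T)$ from the error bound. For a continuous convex $\psi:X\to\mathbb R$, consider the convex weak* compact set
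$$D(\psi)=\{p\in X^*:\ p\le\psi\text{ on }X\}.$$
The next lemma adapts to convex functions known relations between smooth norms and compactness. Compare [11] for (i) and [13], [18] for (ii).

**Lemma 4.**

*(i) If $\psi$ is Gâteaux differentiable, then $D(\psi)$ is weak\* sequentially compact. If moreover $X$ is a Grothendieck space, then $D(\psi)$ is weakly compact.*

*(ii) If $\psi$ is uniformly smooth on bounded sets, then for each $\theta>0$ the $\theta$-trees in $D(\psi)$ have bounded height, and $D(\psi)$ is weakly compact.*

**Proof.** (i) Let $(p_k)$ be a sequence in $D(\psi)$ and let $\varepsilon>0$. The function $\sigma(x)=\limsup_k\langle p_k,x\rangle$ is continuous, and $\psi-\sigma\ge0$. Ekeland's principle gives $\bar x$ with
$$\psi(x)-\psi(\bar x)\ge\sigma(x)-\sigma(\bar x)-\varepsilon\|x-\bar x\|\quad\forall x\in X.$$
Choose a subsequence along which $\langle p_k,\bar x\rangle\to\sigma(\bar x)$. Each of its weak* cluster points $q$ satisfies $q\le\sigma$ and $\langle q,\bar x\rangle=\sigma(\bar x)$. Hence
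$$\psi(x)-\psi(\bar x)\ge\langle q,x-\bar x\rangle-\varepsilon\|x-\bar x\|\quad\forall x\in X,$$
so $\|q-\psi'(\bar x)\|\le\varepsilon$. The cluster points of this subsequence therefore form a set of diameter at most $2\varepsilon$.

Repeat the argument on successive subsequences with $\varepsilon\to0$. The diagonal subsequence has exactly one weak* cluster point, so it converges. The second assertion follows from the Eberlein-Šmulian theorem.

(ii) Fix $R>8|\psi(0)|/\theta$. Let $k$ be so large that, with $\tau=R/k$, we have $\|\psi'(x)-\psi'(y)\|\le\theta/4$ whenever $x,y\in RB_X$ and $\|x-y\|\le2\tau$.

Suppose that $(p_s)$ is a $\theta$-tree of height $k$ in $D(\psi)$. Choose unit vectors $u_s$ with $\langle p_{s0}-p_{s1},u_s\rangle\ge\theta/2$, and define
$$x_\emptyset=0,\qquad x_{s0}=x_s+\tau u_s,\qquad x_{s1}=x_s-\tau u_s,\qquad a_s=\langle p_s,x_s\rangle-\psi(x_s).$$
Then $x_s\in RB_X$ and $a_s\le0$ for all $s$. By convexity,
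$$\psi(x_{s0})+\psi(x_{s1})-2\psi(x_s)\le\tau\langle\psi'(x_{s0})-\psi'(x_{s1}),u_s\rangle\le\tau\theta/4.$$
Consequently $(a_{s0}+a_{s1})/2\ge a_s+\tau\theta/8$. Some word $s$ of length $k$ thus satisfies $a_s\ge-\psi(0)+R\theta/8>0$, a contradiction. Weak compactness follows from (B1). □

**Lemma 5.** *Suppose that $t\ge0$ and $\rho(x)\le\psi(x)+t\|Ax-b\|$ for all $x$, where the origin lies in $S$. Then*
$$B_N\subseteq (D(\psi)\cap N)+tA^*(B_{Z^*}).\tag{6}$$
*If $D(\psi)$ is weakly compact, then $(T)$ holds.*

**Proof.** Here $b=0$. For $n\in B_N$ we have $n\le\psi+t\|A\cdot\|$. The minimax theorem gives $z^*\in tB_{Z^*}$ with $n-A^*z^*\le\psi$. Since $A$ vanishes on $M$, we have $A^*z^*\in N$, and (6) follows.

Let $(x_k)$ be as in $(T)$, and let $\xi\in N^*=(X/M)^{**}$ be a weak* cluster point of $(\pi x_k)$. Then $\xi$ vanishes on $A^*(Z^*)$. Take a net $n_\nu\to n$ in $B_N$ for the weak* topology, and write $n_\nu=d_\nu+A^*z^*_\nu$ according to (6). Every subnet has a further subnet along which $d_\nu\to d$ weakly and $z_\nu^*\to z^*$ weak*. Then $n=d+A^*z^*$, and along that subnet
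$$\xi(n_\nu)=\xi(d_\nu)\to\xi(d)=\xi(n).$$
So $\xi$ is weak* continuous on $B_N$. By the Banach-Dieudonné theorem, $\xi\in X/M$. □

For an admissible pair we consider three alternative hypotheses.

**(H1)** $X$ is reflexive.

**(H2)** $X$ is a Grothendieck space, $U=X$, and $f,g_1,\dots,g_m$ are real-valued and Gâteaux differentiable.

**(H3)** $U=X$, and $f,g_1,\dots,g_m$ are real-valued and uniformly smooth on bounded sets.

**Theorem 1.** *Let (4) satisfy $(AF)$, let $(f,U)$ be admissible, and assume one of (H1)–(H3). For each $p$ with $v(P_p)$ finite, the following are equivalent:*

*(a) there is no gap at any point of $p+N$;*

*(b) $v(D^L_{p+n})>-\infty$ for all $n$ in a nonmeager subset of $N$;*

*(c) $(EB_p)$ holds.*

*In particular, $\eta$ is weak\* lower semicontinuous if and only if there is no infinite gap at any $p\in X^*$.*

**Proof.** Statement (a) implies (b), and it implies (c) by Lemma 2.

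Assume (c). We first prove $(T)$, which is clear under (H1). Under (H2) or (H3) put
$$\psi=\frac1\alpha\Big(\beta+f-p+t\sum_{i=1}^m\log(1+e^{g_i})\Big).$$
This function is continuous and convex, and it inherits the smoothness assumed of the data. Since $g_i^+\le\log(1+e^{g_i})$, we have $\rho\le\psi+(t/\alpha)\|A\cdot\|$. Lemmas 4 and 5 give $(T)$. Lemma 3 now gives $(R)$ and $(W)$, and Proposition 1(i) gives (a).

If (b) holds, Lemma 2 gives (c) at some $p+n_0$ with $n_0\in N$. So there is no gap on $p+n_0+N=p+N$.

If no infinite gap occurs, then (b) holds at every $p$ with $v(P_p)$ finite. The last assertion therefore follows from Lemma 1. □

The next theorem concerns the constraints alone. It places no smoothness requirement on the objectives.

**Theorem 2.** *Let (4) satisfy $(AF)$, and assume one of (H1)–(H3) for $f=0$ and $U=X$. The following are equivalent:*

*(a) the system is gap-free;*

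*(b) $\eta$ is weak\* lower semicontinuous for every admissible pair;*

*(c) $\eta$ is weak\* lower semicontinuous for $f=0$ and $U=X$;*

*(d) the linear objectives $n\in N$ with finite dual value form a nonmeager subset of $N$;*

*(e) $(EB)$ holds.*

**Proof.** Linear perturbations preserve admissibility, so Lemma 1 gives (a)⇒(b)⇒(c)⇒(d). Theorem 1 with $h=0$ and $p=0$ gives (d)⇒(e). Its proof shows that (e) implies $(R)$ and $(W)$. Proposition 1(ii) then gives (a). □

For polynomial programs a single inequality decides the lower semicontinuity of $\eta$, in every Banach space.

**Corollary 1.** *Let $U=X$, let $f,g_1,\dots,g_m$ be continuous convex polynomials, and let $x_0\in S$. Put $f_0(x)=f(x)-f(x_0)-\langle f'(x_0),x-x_0\rangle$. Then $\eta$ is weak\* lower semicontinuous if and only if, for some $\kappa>0$,*
$$\rho\le\kappa(1+f_0+r)\quad\text{on }X.\tag{7}$$

**Proof.** We may assume $x_0=0$ and $f=f_0\ge0$. Then (7) is equivalent to $(EB_0)$, so it is necessary by Theorem 1.

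Assume (7). The polynomial $s\mapsto f(sx)$ is divisible by $s^2$ and takes values in $[0,f(x)]$ on $[0,1]$. All norms on the univariate polynomials of degree at most $\deg f$ are equivalent. Hence there is $c>0$, independent of $x$, such that $f(sx)\le cs^2f(x)$ for $s\in(0,1]$.

Let $v(P_p)$ be finite. Evaluate (7), and the inequality $(R)$ for $f-p$, at the points $sx$. After division by $s$ we get
$$\rho\le\kappa/s+\kappa csf+\kappa r,\qquad p\le csf+tr+\|n\|\rho-v(P_p)/s.$$
For small $s$ these give $p+\rho\le f+t'r+\beta$ with suitable constants $t'$ and $\beta$. This is $(EB_p)$, and Theorem 1 applies. □

*Remark 1.* Let $m=0$ and $b=0$, so that (H3) holds for $f=0$. By homogeneity, $(EB)$ says that $A$ has closed range. The function $\eta$ in Theorem 2(c) is the indicator function of $A^*(Z^*)$. Thus (c)⇔(e) is Banach's closed range theorem. Slater's condition for a system of inequalities gives $\rho=0$, and boundedness of $\{r\le1\}$ also gives $(EB)$.

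Part (i) of the next statement contains Rockafellar's theorem. Part (ii) shows that it can be the only way to avoid gaps.

**Proposition 2.** *Let (4) satisfy $(AF)$.*

*(i) If $M$ has finite codimension, then the system is gap-free.*

*(ii) Suppose that there is no equation and that the $g_i$ are uniformly smooth on bounded sets. If the system is gap-free, then $X/M$ is superreflexive. For $X=c_0$, such a system is gap-free if and only if $M$ has finite codimension.*

**Proof.** (i) Property $(T)$ is clear, so $(R)$ and $(W)$ hold. If $(EB)$ fails, choose $x_k$ with $\rho(x_k)>k(1+r(x_k))$ and put $d_k=x_k/\rho(x_k)$. Then $r(d_k)\to0$, so the unit vectors $\pi d_k$ tend weakly to $0$. This is impossible in finite dimensions. Proposition 1(ii) now applies.

(ii) By $(EB)$, $B_N\subseteq D(\psi)$ for $\psi=\kappa(1+\sum_i\log(1+e^{g_i}))$. By Lemma 4(ii) and (B1), $N$ and $X/M$ are superreflexive. The last assertion follows from (i), since reflexive subspaces of $\ell_1$ are finite dimensional. □

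**Example 1.** The assumption $(AF)$ cannot be dropped. In $\mathbb R^2$ take $g_1(x)=\sqrt{x_1^2+x_2^2}-x_1$, as in Duffin's classical example, and $g_2(x)=x_2^2-1$. Then $S=\mathbb R_+\times\{0\}$ and $\rho(x)=|x_2|\le1+r(x)$. The points $(k,1)$ violate $(W)$, so the system is not gap-free.

## 4 The role of the space

Call the system (4) *singular* if all its inequality constraints are singular. Under $(AF)$, deleting the other inequalities from a system leaves a singular system with the same $M$ and a violation no larger than $r$. By Proposition 1(ii), the full system is gap-free whenever this singular part is.

For polynomial constraints $(EB)$ is sufficient in every Banach space. For the two larger classes we have the following exact result.

**Theorem 3.** *Let $X$ be a Banach space.*

*(i) Every system (4) on $X$ with faithfully convex constraints that satisfies $(EB)$ is gap-free if and only if $X$ is reflexive.*

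*(ii) Every singular system (4) on $X$ with real analytic convex constraints that satisfies $(EB)$ is gap-free if and only if $X$ has no quotient isomorphic to $c_0$.*

**Proof.** (i) Reflexivity is sufficient by Theorem 2. Let $X$ be nonreflexive, and take a separable nonreflexive closed subspace $V\subseteq X^*$. If $V$ is not weak* closed, put $V_0=V$. Otherwise $V=(X/V_\perp)^*$, and we let $V_0$ be the kernel of an element of $V^*$ not belonging to $X/V_\perp$. In both cases $V_0$ is separable and norm closed, and there is a functional $n\notin V_0$ in its weak* closure.

Let $(w_j)$ be dense in $B_{V_0}$, put $M_0=(V_0)_\perp$, and define
$$g_1(x)=\sum_j2^{-j}\langle w_j,x\rangle^2,\qquad g_2(x)=\operatorname{dist}(x,M_0)^2+g_1(x)-\langle n,x\rangle .$$
Both functions are constant on lines parallel to $M_0$ and strictly convex on all other lines. So they are faithfully convex, and $S=M=M_0$. The inequality $\rho^2-\|n\|\rho\le r$ gives $(EB)$.

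The restriction of $n$ to $\bigcap_{j\le k}\ker w_j$ has norm at least $\operatorname{dist}(n,V_0)>0$. Hence this subspace contains a point $x_k$ with $\langle n,x_k\rangle=1$ and $\|x_k\|\le R$, where $R$ does not depend on $k$. For $y_k=x_k/R^2$ we get
$$g_2(y_k)\le g_1(y_k)\to0,\qquad \langle n,y_k\rangle=R^{-2}.$$
Thus $(W)$ fails, and the system is not gap-free.

(ii) Suppose first that $Q:X\to c_0$ is a bounded linear surjection. Writing $y=Qx$, put
$$g_1(x)=\sum_j2^{-j}(y_j-y_{j+1})^2,\qquad g_2(x)=\sum_jy_j^{2j}-y_1.$$
Both series converge locally uniformly on complex $c_0$, so these convex functions are real analytic. The system is singular, with $S=\ker Q$. For $\|y\|\ge1$ we have $g_2(x)\ge\|y\|^2-\|y\|$, and the open mapping theorem gives $(EB)$. If $Qx_k=\frac12(e_1+\dots+e_k)$, then $g_1(x_k)\to0$, $g_2(x_k)<0$ and $(Qx_k)_1=\frac12$. Again $(W)$ fails.

Conversely, take a singular analytic system that satisfies $(EB)$ and is not gap-free. We construct a quotient of $X$ isomorphic to $c_0$. By Lemma 3 the constraints induce $C^2$ functions on $X/M$, and this is all the smoothness we use. So we may assume $M=\{0\}$. With $\psi=\kappa(1+\sum_i\log(1+e^{g_i}))$ we have
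$$\|x\|\le\psi(x)+\kappa\|Ax\|\quad\forall x\in X.$$

By Lemma 3 and Proposition 1(ii), $(T)$ fails. There is thus a bounded sequence $(x_k)$ with $Ax_k\to0$ and no weak cluster point. By (B2) we may assume that it is basic and bounded away from $0$. Its coefficient functionals are then uniformly bounded. Passing to a subsequence with $\sum_k\|Ax_k\|$ small enough, we obtain
$$\kappa\|Ax\|\le\|x\|/2\quad\text{on }E=\overline{\operatorname{span}}\{x_k\}.$$
Hence $\|x\|\le2\psi(x)$ on $E$. Composing $\psi|_E$ with a smooth cutoff gives a $C^2$ function with bounded nonempty support. Since $E$ is not reflexive, (B3) provides a normalized sequence $(u_j)$ in $E$ equivalent to the unit vector basis of $c_0$.

Apply (6) to a norming functional of $u_j$. This gives $p_j\in D(\psi)$ with $\langle p_j,u_j\rangle\ge1/2$. By Lemma 4(i) we may assume that $p_j\to p$ weak*. Then $Jx=(\langle p_j-p,x\rangle)_j$ defines a bounded operator $J:X\to c_0$.

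The sequence $(u_j)$ is weakly null, so $(Ju_j)$ is weakly null and $\|Ju_j\|\ge1/4$ for large $j$. By (B2), a subsequence of $(Ju_j)$ is equivalent to the basis of $c_0$ and spans the range of a bounded projection $\Pi$. The corresponding subsequence of $(u_j)$ is also equivalent to that basis. Therefore $\Pi J$ maps $X$ onto the range of $\Pi$, which is isomorphic to $c_0$. □

*Remark 2.* Both counterexamples satisfy $(R)$ and $(EB)$, so all their gaps are finite. The last assertion of Theorem 1 therefore fails for them as well, with $f=0$. In particular, uniform smoothness in (H3) cannot be replaced by analyticity.

## 5 Cone constraints

For analytic constraints with respect to a nice finite dimensional cone, the criterion needs only finitely many additional tests. A closed convex cone $K\subseteq\mathbb R^d$ is *nice* if $F^*=K^*+F^\perp$ for each of its faces $F$. Polyhedral, second order and semidefinite cones, and their products, are nice. Every face of a nice cone is exposed [16].

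Consider the feasible system
$$G(x)\in-K,\qquad Ax=b,\tag{8}$$
where $G:X\to\mathbb R^d$ is $K$-convex and real analytic. Here $r(x)=\operatorname{dist}(G(x),-K)+\|Ax-b\|$, with the Euclidean distance in $\mathbb R^d$.

Choose $x_0\in S$ so that the smallest face $F$ of $K$ containing $-G(x_0)$ has maximal dimension. Let $x\in S$ and $s\in(0,1)$. By $K$-convexity, the smallest face containing $-G(sx_0+(1-s)x)$ contains $-G(x_0)$ and $-G(x)$, so it equals $F$. Hence
$$-G(S)\subseteq F,\qquad -G(sx_0+(1-s)x)\in\operatorname{ri}F.\tag{9}$$
Let $\lambda_1,\dots,\lambda_l$ be a basis of $F^\perp$, and put $n_j=\lambda_j\circ G'(x_0)$.

**Theorem 4.** *Let $K$ be nice. Assume that $X$ is a Grothendieck space (for instance reflexive), or that $G$ is uniformly smooth on bounded sets. Then (8) is gap-free if and only if $(EB)$ holds and none of the linear objectives $\pm n_1,\dots,\pm n_l$ has a gap.*

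**Proof.** Necessity follows from Proposition 1(ii). For sufficiency we verify $(R)$ and $(W)$, with $x_0=0$. By (9) and analyticity along lines, $G(\operatorname{aff}S)\subseteq\operatorname{span}F$. By continuity $G(M)\subseteq\operatorname{span}F$. In particular $n_j\in N$.

Since $K\cap\operatorname{span}F=F$, the map $G|_M$ is $F$-convex. Take an admissible pair with $v(P)$ finite. By (9), $G|_M$ has a Slater point relative to $\operatorname{span}F$ at which $h$ is finite and continuous. So $h+(\mu G)\ge v(P)$ on $M$ for some $\mu\in F^*$. By niceness we may take $\mu\in K^*$, and then $(\mu G)\le\|\mu\|r$. Fenchel duality gives $(R)$, as in Lemma 3.

The function $\psi=\kappa(2+\operatorname{dist}(G(\cdot),-K)^2)$ is convex and differentiable. It is uniformly smooth on bounded sets if $G$ is. By $(EB)$ we have $\rho\le\psi+\kappa\|A\cdot\|$. The proof of Lemma 5 uses nothing about the constraints except that $A$ vanishes on $M$. So Lemmas 4 and 5 give $(T)$.

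Let $(x_k)$ be as in $(W)$, and let $\pi x$ be a weak cluster point of a subsequence of $(\pi x_k)$. It suffices to show that $x\in M$. Clearly $Ax=0$. Since $\pm n_j$ have no gap, the argument of Proposition 1(ii) gives $\langle n_j,x_k\rangle\to0$. Hence $G'(0)x\in\operatorname{span}F$.

Choose $\lambda\in K^*$ with $F=K\cap\ker\lambda$. The convex function $(\lambda G)$ vanishes on $M$, so it is $M$-invariant, as in (5). It is bounded above by $\|\lambda\|r$, and weak lower semicontinuity gives $(\lambda G)(x)\le0$. For $s\in[0,1]$ the vector
$$w_s=G(sx)-G(0)-sG'(0)x$$
belongs to $K$ and satisfies $\langle\lambda,w_s\rangle=(\lambda G)(sx)\le0$. Thus $w_s\in F$ and $G(sx)\in\operatorname{span}F$. Since $-G(0)\in\operatorname{ri}F$, the point $sx$ is feasible for small $s>0$. Hence $x\in M$. □

*Remark 3.* The tests cannot be omitted. Indeed, the first constraint in Example 1 can be written as a linear second order cone constraint.

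## 6 Fenchel-Lagrange duality

The Fenchel-Lagrange dual of $(P_p)$ is
$$(D_p^{FL})\qquad\sup_{\lambda\in C^*,\ x^*\in X^*}\{-f^*(x^*)-((\lambda g)+\delta_U)^*(p-x^*)\}.$$
We recall the two conditions of Boţ, Grad and Wanka in the form given in [6, Lemmas 2 and 4, Remark 9]. Both require that $\eta$ be weak* lower semicontinuous. In addition, $(CQD^L)$ requires that $(D^L)$ have an optimal solution, and $(CQD^{FL})$ requires that the objective of $(D^{FL})$ attain the value $v(D^L)$.

**Theorem 5.** *For every admissible pair and every $p\in X^*$ one has $v(D_p^{FL})=v(D_p^L)$. Hence Theorems 1–4 also hold for the Fenchel-Lagrange dual. Under the assumptions of Theorem 1, each of $(CQD^L)$ and $(CQD^{FL})$ holds if and only if $(D^L)$ has an optimal solution and there is no infinite gap at any $p\in X^*$.*

**Proof.** The function $f$ is finite and continuous at a point of $U$. For each $\lambda\in C^*$, Fenchel duality therefore gives
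$$\inf_U\,(f-p+(\lambda g))=\max_{x^*\in X^*}\{-f^*(x^*)-((\lambda g)+\delta_U)^*(p-x^*)\}.$$
So the two duals have the same value, and one has an optimal solution if and only if the other does. The rest follows from Theorem 1. □

## 7 Conclusions

For finitely many faithfully convex inequalities and a bounded linear equation, under any of (H1)–(H3), the lower semicontinuity required in [6] is equivalent to the absence of infinite gaps. It holds for all admissible objectives exactly when the single primal inequality $(EB)$ does. Theorem 3 shows how this depends on the geometry of the space.

The results have three limits. They concern equality of optimal values, and dual attainment remains a separate requirement. They do not cover arbitrary infinite dimensional ordering cones. Finally, we have not determined whether Theorem 3(ii) extends to analytic systems that are not singular. For these, Theorem 2 covers Grothendieck spaces.

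## 8 Appendix: Hilbert spaces

In a Hilbert space, the criterion for a singular system can be read from one operator. We use the Borwein-Preiss principle [4]: if $\varphi$ is lower semicontinuous and bounded below on a Hilbert space and $\varepsilon>0$, then $\varphi+\varepsilon\|\cdot-w\|^2$ attains its minimum for some $w$.

**Theorem 6.** *Let $X$ and $Z$ be Hilbert spaces. Let (4) be a singular system with $C^2$ constraints that satisfies $(AF)$. It is gap-free if and only if, for some $\bar x\in X$, the operator*
$$H(\bar x)=\sum_{i=1}^m g_i''(\bar x)+A^*A$$
*is Fredholm on the orthogonal complement of $M$.*

**Proof.** By Lemma 3 we may assume $S=M=\{0\}$. By Theorem 2, the system is gap-free if and only if $(EB)$ holds.

Assume $(EB)$ and put $\varphi=\sum_ie^{g_i}+\frac12\|A\cdot\|^2$. Since $(g_i^+)^2\le2e^{g_i}$, the function $\varphi-c\|\cdot\|^2$ is bounded below for some $c>0$. The Borwein-Preiss principle with $\varepsilon=c/2$ gives $\bar x$ with $\varphi''(\bar x)\ge c\,\mathrm{id}$. Moreover $\varphi''(\bar x)\le\gamma H(\bar x)+\Gamma$, where $\gamma>0$ and $\Gamma$ is a positive operator of finite rank. So $\gamma H(\bar x)+\Gamma$ is invertible, and $H(\bar x)$ is Fredholm.

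Conversely, let $H(\bar x)$ be Fredholm, and let $\Pi$ be the orthogonal projection onto its kernel. Put
$$\chi(x)=\sum_ig_i(x)+\tfrac12\|Ax\|^2+\tfrac12\|\Pi x\|^2-\langle a,x\rangle,$$
with $a$ chosen so that $\chi'(\bar x)=0$. The Hessian $\chi''(\bar x)=H(\bar x)+\Pi$ is uniformly positive. By convexity, $\chi(x)\to\infty$ as $\|x\|\to\infty$.

If $(EB)$ fails, choose $x_k$ with $\|x_k\|>k(1+r(x_k))$ and put $d_k=x_k/\|x_k\|$. By (1), $r(sd_k)\to0$ for every $s>0$. Property $(W)$ holds by reflexivity and Lemma 3, so $d_k\to0$ weakly. Hence $\limsup_k\chi(sd_k)\le0$ for every $s>0$, contradicting the growth of $\chi$. □

*Remark 4.* Suppose that the constraints are quadratic, with Hessians $Q_i$. They are affine along the kernel of $H=\sum_iQ_i+A^*A$, so $M$ has finite codimension in that kernel. A singular convex quadratic system in Hilbert spaces is therefore gap-free if and only if $\sum_iQ_i+A^*A$ has closed range.
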